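\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\qr}{q_{\mathrm{reach}}}
\newcommand{\qa}{q_{\mathrm{arb}}}
\newcommand{\qs}{q_{\mathrm{stab}}}

\begin{document}

\title{Minimal covers with assignable or stable spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how small a controlled invariant subspace can be if it must contain a given subspace $\gL$ and carry an acceptable closed-loop spectrum. By duality, this is the problem of the least order of a functional observer. For every real pair $(A,B)$ and every subspace $\gL$ of reachable states, we give an exact formula for the least dimension of a reachability subspace containing $\gL$. The formula involves only the rank defects of a chain of matrix pencils. For every system, the same defects determine the least dimension of a stabilizability subspace containing $\gL$ within a factor smaller than two. For rational data and the usual stability regions, subspaces meeting these guarantees can be computed in randomized polynomial time. We then let the subspace vary with the spectrum. For a reachable pair with $n$ states and $m$ inputs, and a generic $\gL$ of dimension $r\ge2$, we find the least order at which every real characteristic polynomial can be prescribed, up to an additive term $\min\{r,m\}$. For generic pairs this order is $rn/(r+m-1)$ up to that term, and an open set of systems needs at least this order for stability alone.
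\end{abstract}

\section{Introduction}

Geometric control theory works best when the largest subspace with a given property is sought, because controlled invariant, reachability and stabilizability subspaces are closed under addition. They are not closed under intersection. Much less is therefore known about the smallest such subspaces that contain a given subspace $\gL$. These are called \emph{covers} of $\gL$, and their dimensions are the orders of the observers that estimate given linear functions of the state of the dual system \cite{Luenberger,WM}.

Eigenstructure assignment offers a way of building covers. By \cite{Moore}, the eigenvectors assignable with an eigenvalue $\lambda$ form a subspace, obtained from the kernel of $[\,A-\lambda I\;\;B\,]$. Padula, Ferrante and Ntogramatzidis \cite{PFN} proved that, away from the uncontrollable eigenvalues, the sum of these subspaces for $k$ distinct eigenvalues always has dimension $\operatorname{rank}[\,B\;\;AB\;\cdots\;A^{k-1}B\,]$. This tells us how many modes are needed to cover one generic vector. If $\gL$ has dimension $r>1$, the sum is in general far too large. One must select directions inside the individual subspaces so that they serve all of $\gL$ at once, and this selection is a nonlinear problem.

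When the spectrum is unconstrained, minimal covers are obtained from minimal bases or partial realizations \cite{Forney,ESG,Antoulas}, but they may be unstable. The stable problem has been studied since the 1970s \cite{RB,WAE}, and it leads to a search for a stable polynomial in a family that grows with the order. For reachability subspaces, the least dimension was found in \cite{WE} when $\gL\subseteq\ima B$; see \cite{KV} for a matrix pencil treatment of general cover problems. In observer design, the corresponding approach is to augment the estimated functions until the rank conditions of \cite{Darouach} hold. Procedures aimed at low or minimum order are given in \cite{FTJ,RZ}. When the poles are prescribed, the standard bound on the order is the sum of the $r$ largest controllability indices \cite{Tsui}.

The purpose of this paper is to show that one chain of pencils governs these problems. We attach to $(A,B,\gL)$ a sequence of rank defects $d_0(\lambda),d_1(\lambda),\ldots$, where $\lambda$ ranges over the extended complex plane. The least dimension of a reachability subspace containing $\gL$ is the sum of the maxima of these functions, plus one for each $k\ge1$ at which $d_k$ is nonzero and independent of $\lambda$. The only assumption is that $\gL$ consists of reachable states. If the maxima are taken over the unstable values of $\lambda$, their sum is a lower bound for every stable cover, and we construct a stable cover of less than twice that dimension. To our knowledge, neither the formula nor a constant-factor guarantee for the stable problem was previously available.

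A reachability subspace supports every spectrum at once. A smaller cover may exist if we are allowed to change it with the spectrum. For every reachable pair and generic $\gL$ with $r\ge2$, we determine the least order needed in this sense up to $\min\{r,m\}$, and no spectrum has to be excluded. For generic pairs the answer is $rn/(r+m-1)$ up to that term. The standard bound is about $rn/m$ for $r\le m$, so the saving approaches one half when $r=m$ and both $m$ and $n/m$ are large. We close the additive gap only in special cases. We also do not compute the exact stable minimum, which is NP-hard as a consequence of \cite{Liu}.

Three ideas are borrowed from elsewhere. The use of one generator more than the rank, in Lemma~\ref{select}, is a filtered form of the argument behind the Forster--Swan theorem \cite{Swan}. The perturbation of a singular solution in Lemma~\ref{onemore} follows Wang's method for output feedback \cite{Wang,RSW,RW}. The passage from pole assignment to stability by scaling, in Theorem~\ref{open}, follows \cite{BA}.

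\textbf{Notation:} Matrices and polynomials are real unless stated otherwise. A subspace is complexified when it occurs together with a complex number. We write $\C_\infty=\C\cup\{\infty\}$ and $x_+=\max\{x,0\}$. The coefficient of $s^j$ in a polynomial vector $f$ is $f_j$. A property is \emph{generic} if it holds outside a proper algebraic subset.

\section{Geometric preliminaries}

Let $\gX=\R^n$ and $A\in\R^{n\times n}$. Let $B\in\R^{n\times m}$ and $L\in\R^{n\times r}$ have full column rank, with $r\ge1$, and put $\gB=\ima B$ and $\gL=\ima L$. A subspace $\gV$ is \emph{controlled invariant} if $A\gV\subseteq\gV+\gB$. Equivalently, it has a \emph{friend}, that is, a matrix $F$ with $(A+BF)\gV\subseteq\gV$; see \cite{TSH}.

Let $\C_g\subseteq\C$ be a self-conjugate set that is either empty or contains a real number, and let $\C_b=\C_\infty\setminus\C_g$. Note that $\infty\in\C_b$. A \emph{$\C_g$-cover} is a controlled invariant subspace $\gV\supseteq\gL$ such that
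\begin{equation}\label{hautus}
(A-\lambda I)\gV+\gB=\gV+\gB\qquad\text{for all }\lambda\in\C\setminus\C_g .
\end{equation}
Given a friend $F$, this is the Hautus test for the map $(A+BF)|\gV$ with input space $\gB\cap\gV$. Thus, for $\C_g=\emptyset$, it says that $\gV$ is a reachability subspace. For $\C_g\neq\emptyset$, it says that $\gV$ is a stabilizability subspace: some friend places the spectrum on $\gV$ in $\C_g$.

A monic polynomial $\phi$ of degree $q$ is \emph{realizable} if there are $J\in\R^{q\times q}$ and matrices $G,T,W$ with
\begin{equation}\label{luen}
TJ=AT+BW,\qquad TG=L,\qquad \det(sI-J)=\phi .
\end{equation}
In this case $\ima T$ is a controlled invariant subspace containing $\gL$, and it satisfies the equality in \eqref{hautus} whenever $\phi(\lambda)\ne0$. Conversely, a cover with basis matrix $T$ and friend $F$ gives a solution of \eqref{luen} with $W=FT$.

We study three numbers, each taken to be $\infty$ if the minimum is over the empty set:
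\begin{itemize}
\item $\qr$, the least dimension of a reachability subspace containing $\gL$;
\item $\qa$, the least $q$ such that every monic polynomial of degree $q$ is realizable;
\item $\qs$, the least dimension of a $\C_g$-cover, for a given $\C_g\neq\emptyset$.
\end{itemize}
The observations above give $\qs\le\qa\le\qr$.

\begin{remark}\label{observer}
Consider a plant with state matrix $A_p=\left[\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right]$ and output matrix $C_p=[\,I\;\;0\,]$. A Luenberger observer with state matrix $N$ for the functions $[\,L_1\;\;L_2\,]x$ is a solution of
\[
SA_p=NS+KC_p,\qquad [\,L_1\;\;L_2\,]=HS+QC_p .
\]
Write $S=[\,S_1\;\;S_2\,]$. The first block columns only define $K$ and $Q$. The second block columns read $NS_2=S_2A_{22}+S_1A_{12}$ and $HS_2=L_2$. Their transposes are \eqref{luen} with $A=A_{22}^\top$, $\gB=\ima A_{12}^\top$ and $\gL=\ima L_2^\top$. Hence $\qs$ is the least order of a stable Luenberger observer, and $\qa$ is the least order that allows arbitrary poles. The number $\qr$ is the least order at which the poles can be tuned freely while a full row rank $S_2$ is kept fixed.
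\end{remark}

\begin{remark}
Output-nulling covers of a quadruple $(A,B,C,D)$ are included. Let $\gV^\star$ be the largest output-nulling subspace and $F$ an output-nulling friend of it. The output-nulling subspaces are the controlled invariant subspaces of $(A+BF)|\gV^\star$ with input space $\gV^\star\cap B\ker D$. For $\gL\subseteq\gV^\star$, our results apply to this restricted pair.
\end{remark}

\section{Polynomial preliminaries}

Let $\gS_0=\gL_0=\{0\}$ and
\[
\gS_k=\gB+A\gB+\dots+A^{k-1}\gB,\qquad \gL_k=\gL+A\gL+\dots+A^{k-1}\gL .
\]
For $k\ge0$ and $\lambda\in\C_\infty$, we define the \emph{defect}
\begin{equation}\label{defect}
d_k(\lambda)=\dim(\gL_{k+1}+\gS_k)-\dim\bigl((A-\lambda I)\gL_k+\gS_k\bigr),
\end{equation}
where $A-\lambda I$ is replaced by $I$ when $\lambda=\infty$. This is the corank of a pencil from $\gL_k$ to $(\gL_{k+1}+\gS_k)/\gS_k$. It therefore equals its minimum value $\bar d_k$ for all but finitely many $\lambda$. We have $d_0\equiv r$, and $d_k=d_n$ for $k\ge n$.

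For $f\in\R[s]^r$ put $\Gamma f=\sum_jA^jLf_j$, and let
\[
\gP_k=\{f\in\R[s]^r\mid \deg f\le k,\ \Gamma f\in\gS_k\}.
\]
The value at $\infty$ of an element of $\gP_k$ is understood to be $f_k$. Let $\gP_k(\lambda)\subseteq\C^r$ be the complex span of the values at $\lambda$ of the elements of $\gP_k$.

\begin{lemma}\label{values}
For all $k\ge0$ and $\lambda\in\C_\infty$, we have $\gP_k(\lambda)\subseteq\gP_{k+1}(\lambda)$ and $\dim\gP_k(\lambda)=r-d_k(\lambda)$.
\end{lemma}
\begin{IEEEproof}
The inclusion follows from $\gP_k+s\gP_k\subseteq\gP_{k+1}$. The map $\Gamma$ sends the complex polynomial vectors of degree at most $k$ onto $\gL_{k+1}$, and those that vanish at $\lambda$ onto $(A-\lambda I)\gL_k$. It therefore induces an isomorphism from $\C^r/\gP_k(\lambda)$ onto the quotient of the two spaces in \eqref{defect}.
\end{IEEEproof}

A \emph{relation matrix} of type $(\delta_1,\dots,\delta_t)$, where all $\delta_i\ge1$, is an $r\times t$ polynomial matrix $P$ whose $i$-th column lies in $\gP_{\delta_i}$. The $i$-th column of $P(\infty)$ is the coefficient of $s^{\delta_i}$ in that column. For a given type we write
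\[
t_k=\operatorname{card}\{i\mid\delta_i>k\},\qquad\text{so that}\qquad \sum_i(\delta_i-1)=\sum_{k\ge1}t_k .
\]

We use two standard facts \cite[Ch.~6]{Kailath}.
\begin{itemize}
\item If $(J,G)$ is reachable and $G$ is injective, the module of polynomial vectors $w$ with $\sum_jJ^jGw_j=0$ has a square column-reduced basis matrix. Its column degrees are positive, and its determinant is a nonzero scalar multiple of $\det(sI-J)$. We call it a \emph{denominator} of $(J,G)$.
\item Every square column-reduced matrix $P$ with positive column degrees is a denominator of such a pair. Every strictly proper matrix $XP^{-1}$, with $X$ polynomial, then equals $T(sI-J)^{-1}G$ for a constant $T$.
\end{itemize}

The next two lemmas translate between covers and relation matrices.

\begin{lemma}\label{build}
Let $P$ be a relation matrix of type $(\delta_1,\dots,\delta_t)$.
\begin{enumerate}
\item If $P(\lambda)$ has rank $r$ for all $\lambda\in\C_b$, there is a $\C_g$-cover of dimension at most $r+\sum_i(\delta_i-1)$.
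\item If $t=r$ and $P(\infty)$ is nonsingular, the monic scalar multiple of $\det P$ is realizable.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $f\in\gP_\delta$ be a column of $P$. Choose $u\in\R[s]^m$ of degree less than $\delta$ with $\sum_jA^j(Lf_j+Bu_j)=0$. By the remainder theorem,
\begin{equation}\label{division}
(sI-A)\,x=Lf+Bu
\end{equation}
for a polynomial vector $x$ of degree less than $\delta$. Setting $x_{-1}=0$ and comparing coefficients, we find
\begin{equation}\label{coeff}
x_{\delta-1}=Lf_\delta,\qquad x_{j-1}=Ax_j+Lf_j+Bu_j\quad(0\le j<\delta).
\end{equation}

For the first point, let $\gV$ be the span of all the vectors $x_j$ obtained from all the columns of $P$. Since $P(\infty)$ has rank $r$, the top coefficients $x_{\delta-1}$ span $\gL$. Hence $\gL\subseteq\gV$ and $\dim\gV\le r+\sum_i(\delta_i-1)$. By \eqref{coeff}, $\gV$ is controlled invariant.

Let $\lambda\in\C\setminus\C_g$ and $\gY=(A-\lambda I)\gV+\gB$. Evaluating \eqref{division} at $\lambda$ gives $\ima LP(\lambda)\subseteq\gY$, so $\gL\subseteq\gY$. In particular $x_{\delta-1}\in\gY$. By \eqref{coeff} we also have $x_{j-1}-\lambda x_j\in\gY$. Descending induction on $j$ gives $\gV\subseteq\gY$, which proves \eqref{hautus}.

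For the second point, collect the equations \eqref{division} into $(sI-A)X=LP+BU$. The matrix $P$ is column reduced, and $XP^{-1}$ and $UP^{-1}$ are strictly proper. Write them as $T(sI-J)^{-1}G$ and $W(sI-J)^{-1}G$, where $P$ is a denominator of $(J,G)$. Then
\[
TG+(TJ-AT-BW)(sI-J)^{-1}G=L .
\]
Since $(J,G)$ is reachable, \eqref{luen} follows.
\end{IEEEproof}

\begin{lemma}\label{extract}
The following statements hold.
\begin{enumerate}
\item If $\phi$ is realizable, there is a square relation matrix $P$ such that $P(\infty)$ is nonsingular and $\det P$ divides $\phi$.
\item If $\gV\supseteq\gL$ is a reachability subspace, there is a relation matrix of rank $r$ at every point of $\C_\infty$ whose type satisfies $r+\sum_i(\delta_i-1)=\dim\gV$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In \eqref{luen}, the matrix $G$ is injective because $L$ is. Restrict $J$ to the reachable subspace of $(J,G)$, and let $P$ be a denominator of the restricted pair. Induction on $j$ shows that $\ima(TJ^jG-A^jL)\subseteq\gS_j$. Hence each column of $P$ of degree $\delta$ lies in $\gP_\delta$. This proves the first point.

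For the second, let $F$ be a friend of $\gV$ and $J=(A+BF)|\gV$. Let $H$ be a basis matrix of $\gB\cap\gV$, with $m'$ columns. We regard $L$ and $H$ as maps into $\gV$. The pair $(J,H)$ is reachable, and so is the pair
\[
\tilde J=\begin{bmatrix}J&H\\0&0\end{bmatrix},\qquad \tilde G=\begin{bmatrix}L&0\\0&I\end{bmatrix}
\]
on $\gV\oplus\R^{m'}$. Take a denominator of $(\tilde J,\tilde G)$, with column degrees $\delta_1,\dots,\delta_{r+m'}$, and let $P$ consist of its first $r$ rows. The degrees sum to $\dim\gV+m'$, which gives the stated identity.

A vector $(f,v)$ belongs to the module generated by this denominator if and only if
\begin{equation}\label{module}
v_0=0,\qquad \sum_{j\ge0}J^jLf_j+\sum_{j\ge1}J^{j-1}Hv_j=0 .
\end{equation}
The images of $J^jL-A^jL$ and $J^{j-1}H$ lie in $\gS_j$, so $P$ is a relation matrix of type $(\delta_i)$. Column reducedness implies that $P(\infty)$ has rank $r$. Finally, since $(J,H)$ is reachable, \eqref{module} can be solved for $v$ for every constant $f$. Thus $P$ has a polynomial right inverse, and it has rank $r$ at every finite point.
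\end{IEEEproof}

\section{Main results}

We now address the following questions:
\begin{itemize}
\item what is the least dimension of a subspace that contains $\gL$ and on which the spectrum can be assigned freely?
\item how closely do the defects determine the least dimension of a stable cover?
\item can covers of these dimensions be computed efficiently?
\end{itemize}

For a given set $\C_g$, define
\[
e_k=\max_{\lambda\in\C_b}d_k(\lambda),\qquad
\ell(\C_g)=\sum_{k\ge0}e_k,\qquad
\gamma(\C_g)=\operatorname{card}\{k\ge1\mid e_k=\bar d_k>0\},
\]
and let
\[
g_k=\begin{cases}\max\{e_k,\ \bar d_k+1\}&\text{if }\bar d_k>0,\\ e_k&\text{if }\bar d_k=0.\end{cases}
\]
By Lemma~\ref{values}, the sequence $(g_k)$ is non-increasing and bounded by $r+1$. Since $e_0=r$ and $e_k\ge\bar d_k$,
\begin{equation}\label{sumg}
r+\sum_{k\ge1}g_k=\ell(\C_g)+\gamma(\C_g).
\end{equation}

We first bound from below the degrees of a relation matrix of full rank.

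\begin{lemma}\label{count}
Let $P$ be a relation matrix. If $P(\lambda)$ has rank $r$, then $t_k\ge d_k(\lambda)$ for all $k\ge0$. If $P$ has rank $r$ at every point of $\C_\infty$ and $\bar d_k>0$, then $t_k\ge\bar d_k+1$.
\end{lemma}
\begin{IEEEproof}
Write $P=[\,P_1\;\;P_2\,]$, where $P_2$ consists of the $t_k$ columns with $\delta_i>k$. By Lemma~\ref{values}, $\operatorname{rank}P_1(\lambda)\le r-d_k(\lambda)$. This gives the first claim.

For the second, suppose that $t_k=\bar d_k=d>0$. Then $P_1$ has normal rank $r-d$. Let the $d$ rows of $\Pi$ be a minimal polynomial basis of its left null-space \cite{Forney}. Thus $\Pi(\lambda)$ has rank $d$ for all $\lambda\in\C_\infty$, where $\Pi(\infty)$ is the matrix of leading row coefficients. At every point of $\C_\infty$, the matrix $\Pi(\lambda)P(\lambda)$ has rank $d$ and $\Pi(\lambda)P_1(\lambda)=0$. The $d\times d$ matrix $\Pi(\lambda)P_2(\lambda)$ is therefore nonsingular.

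Nonsingularity at the finite points makes $\det(\Pi P_2)$ a constant. Nonsingularity at $\infty$ makes its degree equal to the sum of the row degrees of $\Pi$ and of the $\delta_i$ that exceed $k$. This sum is positive, a contradiction.
\end{IEEEproof}

The key fact is that these necessary conditions can be met simultaneously, at all points and for all $k$, with only $r+1$ columns.

\begin{lemma}\label{select}
Let $1\le\delta_1\le\dots\le\delta_{r+1}$ satisfy $t_k\ge g_k$ for all $k\ge1$. Then a generic relation matrix of this type has rank $r$ at every point of $\C_b$.
\end{lemma}
\begin{IEEEproof}
Let $Z$ be the finite set consisting of $\infty$ and of the points at which $d_k(\lambda)>\bar d_k$ for some $k$. We have $g_{\delta_i}\le t_{\delta_i}\le r+1-i$. Lemma~\ref{values} then gives
\begin{align}
\dim\gP_{\delta_i}(\lambda)&\ge i-1&&\text{for }\lambda\in\C_b,\label{hall1}\\
\dim\gP_{\delta_i}(\lambda)&\ge\min\{i,r\}&&\text{for }\lambda\notin Z.\label{hall2}
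\end{align}
Let $\gE$ be the complexification of $\gP_{\delta_1}\times\dots\times\gP_{\delta_{r+1}}$. Let $Y_\lambda\subseteq\gE$ be the algebraic cone of matrices whose rank at $\lambda$ is less than $r$. Evaluation at $\lambda$ maps $\gE$ onto the product of the nested spaces $\gP_{\delta_i}(\lambda)$.

If $\lambda\in Z\cap\C_b$, then \eqref{hall1} allows us to choose the last $r$ columns of $P(\lambda)$ linearly independent. Hence $Y_\lambda\ne\gE$.

If $\lambda\notin Z$, then \eqref{hall2} gives a basis $v_1,\dots,v_r$ of $\C^r$ with $v_i\in\gP_{\delta_i}(\lambda)$. Both
\[
[\,v_1\;\cdots\;v_r\;\;0\,]\qquad\text{and}\qquad[\,0\;\;v_1\;\cdots\;v_r\,]
\]
are values at $\lambda$ of elements of $\gE$, and every nontrivial linear combination of them has rank $r$. Thus a two-dimensional subspace of $\gE$ meets $Y_\lambda$ only at the origin. A projective hypersurface meets every line, so $Y_\lambda$ has codimension at least two.

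It follows that $\{(P,\lambda)\mid\lambda\notin Z,\ P\in Y_\lambda\}$ has dimension at most $\dim\gE-1$. Its projection to $\gE$, together with the finitely many sets $Y_\lambda$ with $\lambda\in Z\cap\C_b$, lies in a proper algebraic subset of $\gE$. A generic real $P$ avoids this subset.
\end{IEEEproof}

We can now answer the first question.

\begin{theorem}\label{reach}
Let $\gL$ be contained in the reachable subspace $\gS_n$. The least dimension of a reachability subspace containing $\gL$ is
\begin{equation}\label{formula}
\qr=\sum_{k=0}^{n-1}\ \max_{\lambda\in\C_\infty}d_k(\lambda)\;+\;\operatorname{card}\{k\ge1\mid d_k\text{ is a nonzero constant on }\C_\infty\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $\C_g=\emptyset$. The assumption gives $d_k\equiv0$ for $k\ge n$, so the right-hand side of \eqref{formula} is $\ell(\emptyset)+\gamma(\emptyset)$.

Let $\gV\supseteq\gL$ be a reachability subspace. The relation matrix given by the second point of Lemma~\ref{extract} satisfies $t_k\ge g_k$ by Lemma~\ref{count}. Hence
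\[
\dim\gV=r+\sum_{k\ge1}t_k\ge r+\sum_{k\ge1}g_k .
\]
Conversely, $(g_k)$ is non-increasing, bounded by $r+1$ and eventually zero. There is therefore a type with $r+1$ entries and $t_k=g_k$ for all $k\ge1$. Lemmas~\ref{select} and~\ref{build} give a reachability subspace that contains $\gL$ and has dimension at most $r+\sum_{k\ge1}g_k$. We conclude by \eqref{sumg}.
\end{IEEEproof}

If $\gL\subseteq\gB$, then $\gP_k$ contains all constant vectors for $k\ge1$, so $d_k$ vanishes at every finite point. Formula \eqref{formula} becomes $\sum_kd_k(\infty)$. This is the case treated in \cite{WE}. For other subspaces, the maxima may occur at finite points that differ from one $k$ to the next, and the second term may be positive.

The same construction answers the second question.

\begin{theorem}\label{stable}
Let $\C_g\ne\emptyset$, and write $\ell=\ell(\C_g)$ and $\gamma=\gamma(\C_g)$. A $\C_g$-cover exists if and only if $e_n=0$. In that case,
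\begin{equation}\label{sandwich}
\ell\le\qs\le\ell+\gamma\le2\ell-r .
\end{equation}
Moreover, if $\gL\subseteq\gS_n$, then $\ell(\emptyset)\le\qa\le\qr\le2\ell(\emptyset)-r$.
\end{theorem}
\begin{IEEEproof}
Let $\phi$ be realizable, and let $P$ be the square relation matrix of Lemma~\ref{extract}. It is nonsingular at $\infty$ and at every point where $\phi$ does not vanish. For any choice of such points $\lambda_0,\lambda_1,\dots$, Lemma~\ref{count} gives
\begin{equation}\label{lower}
\deg\phi\ge\sum_i\delta_i=\sum_{k\ge0}t_k\ge\sum_{k\ge0}d_k(\lambda_k).
\end{equation}
A $\C_g$-cover of dimension $q$ yields a realizable $\phi$ of degree $q$ with all roots in $\C_g$. Hence $q\ge\ell$. In particular $\ell$ is finite, which is equivalent to $e_n=0$.

Conversely, if $e_n=0$, then $g_k=0$ for $k\ge n$. Choose the type with $r+1$ entries and $t_k=g_k$ for $k\ge1$. Lemmas~\ref{select} and~\ref{build} give a $\C_g$-cover of dimension at most $\ell+\gamma$. Every index counted by $\gamma$ contributes at least one to $\ell-r=\sum_{k\ge1}e_k$, so $\gamma\le\ell-r$.

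For the last statement, choose for each $k<n$ a point $\lambda_k\in\C_\infty$ that maximizes $d_k$. Apply \eqref{lower} to a polynomial of degree $\qa$ having none of these points as a root. This gives $\qa\ge\ell(\emptyset)$. The upper bound follows from Theorem~\ref{reach} and $\gamma(\emptyset)\le\ell(\emptyset)-r$.
\end{IEEEproof}

By Remark~\ref{observer}, whenever a stable Luenberger observer exists, this construction gives one of less than twice the least order. Both ends of \eqref{sandwich} can be attained, as we show in Remark~\ref{sharp}. We now turn to the third question.

\begin{corollary}\label{algorithm}
Let $A,B,L$ be rational, and let $\C_g$ be the empty set, the open left half-plane or the open unit disc. Then $\ell(\C_g)$ and $\gamma(\C_g)$ can be computed in polynomial time. If a $\C_g$-cover exists, one of dimension at most $\ell(\C_g)+\gamma(\C_g)$ can be computed in randomized polynomial time.
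\end{corollary}
\begin{IEEEproof}
For $k\le n$, let $z_k$ be the number of nonzero invariant polynomials of the pencil in \eqref{defect} that have a root outside $\C_g$. These polynomials form a divisibility chain, so $e_k=\max\{d_k(\infty),\bar d_k+z_k\}$. Smith forms over $\mathbb{Q}[s]$ \cite{Villard}, ranks, and the Hurwitz and Schur tests are computable in polynomial time.

Take the type with $r+1$ entries and $t_k=g_k$ for $k\ge1$, and put $\Delta=\sum_i\delta_i\le(r+1)n$. Regard the maximal minors of a relation matrix as binary forms of degrees $\Delta-\delta_i$. By the proof of Lemma~\ref{select}, for generic $P$ their greatest common divisor has zeros only in $Z\cap\C_g$. Its multiplicity at each of these finitely many points is the least possible. This generic divisor therefore divides the maximal minors of every $P$ of this type.

The multiples of the minors span, in degree $2\Delta$, exactly the multiples of their greatest common divisor. Hence $P$ has rank $r$ on $\C_b$ whenever the coefficient matrix of these multiples has its largest possible rank. This is ensured by the nonvanishing of one minor, of degree at most $r(2\Delta+1)$ in the coordinates of $P$ with respect to rational bases of the spaces $\gP_{\delta_i}$. If the coordinates are drawn uniformly from $\{1,\dots,2r(2\Delta+1)\}$, the Schwartz--Zippel bound gives success with probability at least $1/2$. Success can be tested in polynomial time, and \eqref{coeff} then produces the cover.
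\end{IEEEproof}

The lower bound in \eqref{sandwich} also has an exact meaning. It is the limiting order per system when many copies are treated together.

\begin{corollary}
Suppose that $\C_g\ne\emptyset$ and that a $\C_g$-cover exists. For the direct sum of $N$ copies of $(A,B,L)$, the least dimension of a $\C_g$-cover lies between $N\ell(\C_g)$ and $N\ell(\C_g)+\gamma(\C_g)$.
\end{corollary}
\begin{IEEEproof}
Taking $N$ copies multiplies every defect by $N$. It therefore multiplies $\ell$ by $N$ and leaves $\gamma$ unchanged.
\end{IEEEproof}

\section{Prescribed spectra}

We now locate $\qa$ much more precisely when $L$ is generic. Let $(A,B)$ be reachable, with controllability indices $\kappa_1\ge\dots\ge\kappa_m\ge1$, and put
\[
n_j=\kappa_1+\dots+\kappa_j,\qquad c_k=n-\dim\gS_k=\sum_i(\kappa_i-k)_+ .
\]
By \cite{PFN}, $c_k$ is the codimension of the span of all the eigenvectors assignable with any $k$ distinct eigenvalues.

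State feedback changes neither $\gS_k$ nor the class of $\Gamma f$ modulo $\gS_k$ for $\deg f\le k$. It does not affect realizability either. We may therefore use the Brunovsk\'y form
\[
\gX=\bigoplus_{i=1}^m\R[s]/(s^{\kappa_i}),
\]
in which $A$ is multiplication by $s$ and $\gB$ consists of the constants. The matrix $L$ becomes an array of polynomials $l_{ij}$. The map
\begin{equation}\label{toeplitz}
f\longmapsto\Gamma f \bmod\gS_k,\qquad\deg f\le k,
\end{equation}
has kernel $\gP_k$ and is represented by a block matrix with $c_k$ rows. Its $(i,j)$ block has as entries the coefficients of $s^{\alpha-\beta}$ in $l_{ij}$, for $k\le\alpha<\kappa_i$ and $0\le\beta\le k$. As $L$ varies, these are arbitrary and independent Toeplitz blocks. In particular, the whole matrix can be made equal to any Toeplitz matrix of its size.

We also note that
\begin{equation}\label{stop}
\gL_{k+1}+\gS_k=\gX\quad\Longrightarrow\quad d_j\equiv0\ \text{ for all }j>k .
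\end{equation}
Indeed, for finite $\lambda$ the space $(A-\lambda I)\gL_{k+1}+\gS_{k+1}$ then contains $(A-\lambda I)\gX+\gB=\gX$. The case $\lambda=\infty$ is immediate, and the defects are non-increasing in $j$.

Let $r\ge2$, and let $L'$ consist of the first $r-1$ columns of $L$. Objects associated with $L'$ carry a prime. The next lemma shows that, under a spanning condition, the relation matrix that builds a reachability subspace for $L'$ can be perturbed so as to accommodate the last column of $L$ as well.

\begin{lemma}\label{onemore}
Suppose that, for some $k\ge1$,
\begin{enumerate}
\item $\gL'_{k+1}+\gS_k=\gX$;
\item $L'$ has a relation matrix $P'$ of type $(\delta_1,\dots,\delta_r)$, with all $\delta_i\ge k$, whose rank is $r-1$ at every point of $\C_\infty$.
\end{enumerate}
Then every monic polynomial $\phi$ of degree $q=\sum_i\delta_i$ is realizable for $L$.
\end{lemma}
\begin{IEEEproof}
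Let $\gY$ be the space of polynomial row vectors $y$ of length $r$ whose $i$-th entry has degree at most $\delta_i$. Its dimension is $q+r$. By the first assumption, $\gL'_{\delta_i+1}+\gS_{\delta_i}=\gX$ for every $i$. Hence there is a linear map $y\mapsto R(y)$ such that $\left[\begin{smallmatrix}R(y)\\y\end{smallmatrix}\right]$ is a relation matrix for $L$ of type $(\delta_i)$. For every real $\epsilon$, so is
\[
P=\begin{bmatrix}P'+\epsilon R(y)\\ \epsilon\,y\end{bmatrix}.
\]
We have $\det P=\epsilon\,\Phi(y,\epsilon)$, where
\[
\Phi(y,\epsilon)=\det\begin{bmatrix}P'+\epsilon R(y)\\ y\end{bmatrix}
\]
takes values in the polynomials of degree at most $q$.

The map $\Phi(\cdot,0)$ is linear. An element of its kernel has the form $y=vP'$ with $v$ a rational row vector. Since $P'$ has full row rank at all finite points, $v$ is polynomial. Since $P'(\infty)$ has full row rank, the degree bounds on $y$ force $v$ to be constant. The kernel therefore has dimension $r-1$, and the image has dimension $q+1$. Thus $\Phi(\cdot,0)$ is onto.

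By the implicit function theorem, $\Phi(y,\epsilon)=\phi$ has a real solution $y$ for all small $\epsilon\neq0$. Then $\det P=\epsilon\phi$ has degree $\sum_i\delta_i$, so $P(\infty)$ is nonsingular. The second point of Lemma~\ref{build} applies.
\end{IEEEproof}

\begin{lemma}\label{generic}
Let $k\ge1$ and $b=(r-1)(k+1)-c_k$, and let $1\le a\le\min\{r,b\}$. For generic $L'$, the assumptions of Lemma~\ref{onemore} hold with $a$ of the $\delta_i$ equal to $k$ and the other $r-a$ equal to $k+1$.
\end{lemma}
\begin{IEEEproof}
We first exhibit one such $L'$. It need not have full column rank, since the proofs of Lemmas~\ref{values} and~\ref{select} and of \eqref{stop} do not use that assumption.

For $L'$, the matrix of \eqref{toeplitz} has size $c_k\times(c_k+b)$. Choose it to be the banded Toeplitz matrix whose rows are the successive shifts of the coefficient vector of $(x-1)(x-2)\cdots(x-b)$, written in increasing powers. It has full row rank, so the first assumption holds. Its kernel is spanned by the vectors $(1,\zeta,\zeta^2,\dots)^\top$ for $\zeta=1,\dots,b$. Thus $\gP'_k$ is spanned by
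\[
(1+\zeta s+\dots+\zeta^ks^k)\,\bigl[\,1\;\;\zeta^{k+1}\;\cdots\;\zeta^{(r-2)(k+1)}\,\bigr]^\top,\qquad\zeta=1,\dots,b .
\]
The scalar factor has degree $k$, and its zeros lie on the circle $|s|=1/\zeta$. At most one of these factors therefore vanishes at any point of $\C_\infty$. Any $r-1$ or fewer of the constant vectors are independent, by the Vandermonde determinant. Hence
\[
d'_k(\lambda)\le(r-b)_+\quad\text{for all }\lambda,\qquad \bar d'_k=(r-1-b)_+ .
\]
With $\C_g=\emptyset$, this gives $g'_k\le(r-b)_+\le r-a$. We also have $g'_j\le r$ for $j<k$, and $g'_j=0$ for $j>k$ by \eqref{stop}. Lemma~\ref{select}, with $r-1$ in place of $r$, provides $P'$.

The spaces $\gP'_k$ and $\gP'_{k+1}$ are kernels of matrices that depend linearly on $L'$ and have full row rank at our example. By Cramer's rule, $P'$ extends to a relation matrix that depends rationally on $L'$ and is defined at the example. Having rank $r-1$ on all of $\C_\infty$ means that the maximal minors, regarded as binary forms, have no common zero. This is a Zariski-open condition, so both assumptions hold generically.
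\end{IEEEproof}

We can now state the main result of this section.

\begin{theorem}\label{arbitrary}
Let $(A,B)$ be reachable and $2\le r\le n$. Define
\[
\theta=\max_{1\le j\le m}\frac{\kappa_1+\dots+\kappa_j}{r+j-1},\qquad
q^\star=\min_{k\ge1}\ \max\{\,rk,\ k+1+c_k\,\}.
\]
\begin{enumerate}
\item For generic $L$, every monic polynomial of degree $q^\star$ is realizable.
\item For each monic $\phi$ of degree less than $r\theta$, the matrices $L$ for which $\phi$ is realizable lie in a proper algebraic subset.
\end{enumerate}
For generic $L$ we have
\begin{equation}\label{arb}
r\theta\le\qa\le q^\star\le r\theta+\min\{r,m\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $q=q^\star$ and $k=\lfloor q/r\rfloor$. This $k$ is at least as large as a minimizer in the definition of $q^\star$, so $k\ge1$. We claim that $q\ge k+1+c_k$. If $c_k=0$, this follows from $q\ge2k$. If $c_k>0$, it follows because $j+c_j$ is non-increasing for $j\le k$. Hence $a=r(k+1)-q$ satisfies $1\le a\le r$ and $a\le(r-1)(k+1)-c_k$. Since $ak+(r-a)(k+1)=q$, Lemmas~\ref{generic} and~\ref{onemore} prove the first point.

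For the second point, let $j$ attain the maximum in $\theta$. Suppose that $\phi$ is realizable. After restriction, we may assume in \eqref{luen} that $(J,G)$ is reachable, of order $p\le\deg\phi$, and that $\det(sI-J)$ divides $\phi$. Up to similarity there are finitely many such $J$, and we fix one.

In the Brunovsk\'y form, let $\hat T$ and $\hat L$ consist of the $n_j$ rows of $T$ and $L$ that belong to the first $j$ chains. By \eqref{luen}, each row of a chain other than the last equals the next row multiplied by $J$. Thus $\hat T$ lies in a linear space of dimension $jp$, and the pairs $(\hat T,G)$ range in a set of dimension $(j+r)p$.

The invertible matrices $Q$ that commute with $J$ form a group of dimension at least $p$. This group acts by $(\hat T,G)\mapsto(\hat TQ^{-1},QG)$. The action preserves $\hat L=\hat TG$, and it is free because $(J,G)$ is reachable. The possible matrices $\hat L$ therefore form a semialgebraic set of dimension at most $(r+j-1)p<rn_j$. Such a set lies in a proper algebraic subset of $\R^{n_j\times r}$. This proves the second point.

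Applying the second point to one polynomial of each degree below $r\theta$ gives $\qa\ge r\theta$ for generic $L$. It remains to prove the last inequality in \eqref{arb}. We have $c_k=\max_j(n_j-jk)_+$ and $n_j\le(r+j-1)\theta$. Also $k+1\le rk$ for $k\ge1$. Therefore
\begin{equation}\label{round}
q^\star\le\max\{\,rk,\ r\theta+1+(m-1)(\theta-k)_+\,\}\qquad\text{for all }k\ge1 .
\end{equation}
Taking $k=\lceil\theta\rceil$ gives $q^\star\le r\theta+r$. If $\theta\ge1$, taking $k=\lfloor\theta\rfloor$ gives $q^\star\le r\theta+m$. If $\theta<1$, the same bound follows with $k=1$, because $\theta\ge r/(r+m-1)$ implies $r\le r\theta+m-1$.
\end{IEEEproof}

The generic set in the first point is the same for all polynomials. Repeated and complex eigenvalues are allowed. In this sense, as for the dimension formula of \cite{PFN}, no choice of eigenvalues is exceptional.

\begin{corollary}\label{balanced}
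Let $(A,B)$ be reachable with controllability indices that differ by at most one, as is the case for a generic pair. Let $2\le r\le n$. For generic $L$,
\[
\frac{rn}{r+m-1}\le\qa\le\frac{rn}{r+m-1}+\min\{r,m\}.
\]
If in addition $m\ge2$ and $n+1=k(r+m-1)$ for an integer $k$, then $\qa=rk$.
\end{corollary}
\begin{IEEEproof}
The lower bound follows from $\theta\ge n/(r+m-1)$. Here $c_k=(n-mk)_+$, so \eqref{round} and the estimates after it hold with $n/(r+m-1)$ in place of $\theta$. This gives the upper bound. If $n+1=k(r+m-1)$, then $k+1+c_k=rk$, so $q^\star\le rk$. The lower bound equals $rk-r/(r+m-1)$, which exceeds $rk-1$.
\end{IEEEproof}

As an example, let $r=m=2$ and $\kappa_1=\kappa_2=7$, so that $n=14$, and let $L$ be generic. For $k=3$ the matrix of \eqref{toeplitz} is square and nonsingular. Hence $d_0\equiv\dots\equiv d_3\equiv2$ and $d_4\equiv0$. By \eqref{lower} and Lemma~\ref{build}, the smallest cover with unconstrained spectrum has dimension $8$. Corollary~\ref{balanced} gives $\qa=10$, and Theorem~\ref{reach} gives $\qr=11$. The standard bound is $\kappa_1+\kappa_2=14$.

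One might hope to improve on Corollary~\ref{balanced} by asking only for stability. The next result shows that no smaller order suffices for all generic systems.

\begin{theorem}\label{open}
Let $1\le m,r\le n$. Let $\C_g\ne\emptyset$ be disjoint from some open disc centered on the real axis. There is a nonempty open set of real triples $(A,B,L)$ on which
\[
\qs\ge\frac{rn}{r+m-1}.
\]
\end{theorem}
\begin{IEEEproof}
Fix an integer $q$ with $r\le q<rn/(r+m-1)$. Consider complex triples $(E,M,L)$ with $E,M\in\C^{n\times(n+m)}$. Call such a triple \emph{special} if there are $q$-dimensional subspaces $\gU\subseteq\C^{n+m}$ and $\gV\subseteq\C^n$ such that
\[
E\gU+M\gU+\ima L\subseteq\gV
\]
and the determinant of $sE-M:\gU\to\gV$ is constant in $s$, possibly zero.

The $q\times q$ pencils with identically zero determinant have codimension $q+1$ \cite{Waterhouse}. They are cut out of the cone of pencils with constant determinant by one homogeneous equation. That cone therefore has codimension at least $q$. For fixed $\gU$ and $\gV$, the conditions above thus have codimension at least $(2q+r)(n-q)+q$. The two subspaces depend on $q(n+m-q)+q(n-q)$ parameters. The first number exceeds the second by $rn-q(r+m-1)>0$. Since Grassmannians are projective, the special triples form a proper algebraic subset.

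This subset is invariant under changes of basis in $\C^{n+m}$, and every $E$ of full row rank can be brought to $[\,I\;\;0\,]$ by such a change. Hence there is a real triple $(A_0,B_0,L_0)$, with $B_0$ and $L_0$ injective, such that $([\,I\;\;0\,],[\,A_0\;\;B_0\,],L_0)$ is not special for any $q$ in the stated range.

We claim that there are $\rho>0$ and a neighborhood of $(A_0,B_0,L_0)$ with the following property. For each triple in it, every controlled invariant $\gV\supseteq\gL$ of dimension less than $rn/(r+m-1)$ carries, for every friend, an eigenvalue of modulus at most $\rho$.

Otherwise there are triples converging to $(A_0,B_0,L_0)$, covers $\gV_i$ of a common dimension $q$ in the stated range, and friends $F_i$ whose eigenvalues $\lambda_{i1},\dots,\lambda_{iq}$ on $\gV_i$ all tend to infinity. Put $\gU_i=\{(x,F_ix)\mid x\in\gV_i\}$. Along a subsequence, orthonormal bases of $\gU_i$ and $\gV_i$ converge. In these bases the pencil $s[\,I\;\;0\,]-[\,A_i\;\;B_i\,]:\gU_i\to\gV_i$ has determinant
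\[
\eta_i\prod_{j=1}^q(1-s/\lambda_{ij}).
\]
The number $\eta_i$ is the value at $s=0$, so it converges. The limit determinant is therefore constant, and the limit triple is special. This contradiction proves the claim.

Finally, the map $(A,B,L)\mapsto(\mu I+\tau A,B,L)$, with $\tau>0$, preserves controlled invariant subspaces. It transforms their assignable spectra by $\lambda\mapsto\mu+\tau\lambda$. Let $\mu$ be the center of the disc in the statement, and let $\tau\rho$ be less than its radius. The image of our neighborhood is the required open set.
\end{IEEEproof}

We close with two remarks on the limits of Theorem~\ref{stable}. In both, $\C_g$ is the open left half-plane.

\begin{remark}\label{sharp}
No estimate based only on the defects can guarantee a constant factor below two. Let $m=r=1$ and $n=2k+1$, and let $(A,B)$ be reachable. If the square matrix of \eqref{toeplitz} is nonsingular, then $d_j\equiv1$ for $j\le k$ and $d_j\equiv0$ for $j>k$. In this case \eqref{sandwich} reads $k+1\le\qs\le2k+1$.

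Nonsingularity is generic, so Theorem~\ref{open} shows that the upper bound is attained. For the lower bound, let $L$ be the sum of the assignable eigenvectors $\sum_{\alpha<n}\lambda^{n-1-\alpha}s^\alpha$ over $k+1$ distinct negative values of $\lambda$. Their span is a stable cover of dimension $k+1$. Up to the order of its rows, the matrix of \eqref{toeplitz} is the Hankel moment matrix of these $k+1$ points, which is nonsingular.
\end{remark}

\begin{remark}
Computing $\qs$ exactly is NP-hard, even for $r=1$. This is a consequence of \cite[Thm.~3]{Liu}, which states that static output feedback stabilization is NP-hard for minimal single-input plants with integer data. The closed-loop polynomials of such a plant of order $k$ are the monic elements of degree $k$ in the space $\gU$ spanned by its denominator and numerators.

If $\gU$ contains all polynomials of degree at most $k$, the plant is stabilizable. Otherwise, take $m=k+1-\dim\gU$ chains of length $k+1$. Each block of \eqref{toeplitz} is then an arbitrary single row, so $L$ can be chosen with $\gP_k=\gU$. Since $(s+1)\gP_j\subseteq\gP_{j+1}$, Lemmas~\ref{build} and~\ref{extract} show that $\qs\le k$ if and only if $\gU$ contains a Hurwitz polynomial of degree $k$.
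\end{remark}

\end{document}
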